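# Reconstructing a Ball by Unions of Convex Hulls and of Generalized Tuples

Claude

*Autonomous unpublished manuscript*

We ask how large the description of a generalized relation must be if it approximates a $d$-dimensional ellipsoid with relative volume error $\varepsilon$. Although the ellipsoid is convex, the smallest descriptions are not. For fixed $\varepsilon\in(0,1)$ and large $d$, a union of convex hulls needs $\exp(\Theta(d^{1/3}))$ points, placed anywhere in space, and a DNF formula needs $\exp(\Theta(\sqrt d))$ linear constraints. For a single polytope, the known optimal exponents are $\sqrt d$ and $d$.

If the DNF formula must define a subset of the ellipsoid, its optimal size is $(d/\varepsilon)^{\Theta(\sqrt d)}$, for large $d$ and uniformly in $\varepsilon\le1/2$.

*Key Words:* constraint databases, reconstruction, convex hull, disjunctive normal form, random polytope, volume, dimension

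## 1. INTRODUCTION

A linear constraint database stores a spatial relation as a finite union of polyhedra. Gross-Amblard and de Rougemont [8] proposed to answer a query approximately by sampling its result and returning a union of convex hulls. The error is the relative volume of the symmetric difference. They suspected that polynomially many vertices suffice for smooth convex sets defined by polynomials of fixed degree. For the ball this fails: a hull of interior points needs $\exp(\Omega(d\ln d))$ of them, even for a constant error [1].

In [8], unions appear in the output only when the query contains a disjunction. The output format allows them in every case, and the error measure allows points outside the relation. This suggests the following question. *Do unions shorten the description of a relation that is already convex, and by how much?*

We answer it for the ball, and hence by affine invariance for all ellipsoids. For $d$ large, we prove:

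1. For fixed $\varepsilon$, the smallest union of convex hulls with error $\varepsilon$ has $\exp(\Theta_\varepsilon(d^{1/3}))$ points. More precisely, the least number $M$ of hulls of $N$ points satisfies $\ln(dM)=\Theta_\varepsilon(d/\ln^2N+\ln d)$ when $\ln N\ge C_\varepsilon d^{1/3}$.
2. For fixed $\varepsilon$, the smallest DNF formula with error $\varepsilon$ has $\exp(\Theta_\varepsilon(\sqrt d))$ constraints. The least number $M$ of conjunctions of $m\ge d^5$ constraints satisfies $\ln(dM)=\Theta_\varepsilon(d/\ln m+\ln d)$.
3. For every $\varepsilon\le1/2$, the smallest DNF formula with error $\varepsilon$ and no false positives has $(d/\varepsilon)^{\Theta(\sqrt d)}$ constraints, with absolute constants in the exponent.

The lower bounds make no assumption on the shape or the overlaps of the pieces.

**Related work.** Approximation of the ball by *one* polytope is well understood. For fixed $\varepsilon$, Kur [10] showed that the optimal number of facets is $\exp(\Theta(d))$. Gorodzha, Hoehner and Kur [7] recently showed that the optimal number of vertices is $\exp(\Theta(\sqrt d))$. Results 1 and 2 go below both limits. In fixed dimension, one polytope needs order $\varepsilon^{-(d-1)/2}$ facets [11], and result 3 lowers this exponent to $\Theta(\sqrt d)$. We know of no earlier determination of these three quantities for unions.

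Our construction for hulls starts from the cone-weighted boundary law of a random polytope, as in [7] and, for Gaussian points, [6]. In [7] the sphere is placed at the center of this law. We place it far in the upper tail, and compensate with many hulls. The lower bound of [7] uses a test function on a simplex. Ours uses a different one, since it must apply to a piece that covers only a tiny part of the ball. It goes through a lower bound on the variance of $|x|^2$. Rademacher and Vempala [16] proved a bound of this kind for the uniform measure on polytopes with polynomially many facets.

Our random conjunctions are those of Nazarov [12], which De, Nadimpalli and Servedio [4] used for approximation in Gaussian measure. The block construction in result 3 imitates the classical depth-three circuits for symmetric functions, and our count of tight constraints is an analogue of the coding lemma of Paturi, Pudlák and Zane [14]. Counting the constraints that are tight at the projection of a Gaussian point is an idea used by Rothvoss [17].

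**Organization.** Section 2 fixes the model and the tools. Section 3 treats unions of hulls and Section 4 treats DNF formulas. Section 5 draws consequences for sampling and for quantifier elimination.

## 2. NOTATIONS AND DEFINITIONS

**Relations.** A *generalized tuple* is a conjunction of linear constraints, here with real coefficients. A DNF formula is a disjunction of tuples, and its size is its total number of constraints. The size of a union of convex hulls is the total number of points listed. We discard pieces of volume zero and replace the others by their closures.

**Geometry.** We write $\mu$ for volume, $B(r)$ for the centered ball of radius $r$, $\omega=\mu(B(1))$ and $B=B(\sqrt d)$. The letters $c,C$ denote positive absolute constants, which may change from line to line, and $c_\varepsilon,C_\varepsilon$ depend only on $\varepsilon$. The dimension always exceeds a large absolute constant. By Stirling's formula,
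$$\tfrac d2\ln(2\pi e)\le\ln\mu(B)+\ln d.\tag{1}$$

DEFINITION 2.1. Let $0<\varepsilon<1$. A set $U$ is an *$\varepsilon$-approximation* of $S$ if $\mu(U\Delta S)\le\varepsilon\mu(S)$. It is *inner* if $U\subseteq S$.

(Definition 4.1 of [8] has $1+\varepsilon$ in place of $\varepsilon$. We follow the proof of its Lemma 4.1.)

DEFINITION 2.2. A polytope $P$ is an *$s$-piece* if $\mu(P\cap B)\ge e^{-s}\mu(B)$ and $\mu(P)\le e^s\mu(B)$.

If a union of $M$ polytopes is an $\varepsilon$-approximation of $B$, then one of them is an $s$-piece with
$$s=\ln\frac{2M}{1-\varepsilon}.\tag{2}$$

**Probability.** The standard Gaussian measure is $\gamma$. Its one-dimensional density and distribution function are $\varphi$ and $\Phi$. We write $\mathcal H$ for differential entropy and $\mathcal D$ for relative entropy with respect to $\gamma$. Besides the chain rules, we use the following standard facts (see [3] for background):

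- $\mathcal H(X)\le\frac d2\ln(2\pi e\,\mathbb E|X|^2/d)$, and $\mathcal H(X)\le\ln\mu(P)$ if $X\in P$.
- $\mathbb Ef(X)\le\mathcal D(X)+\ln\int e^fd\gamma$. In particular, $|\mathbb EX|^2\le2\mathcal D(X)$.
- Let $X$ be bounded and $Y=X+\sqrt t\,G$, where $G\sim\gamma$ is independent of $X$. Then $\frac{d}{dt}\mathcal H(Y)=\frac1{2t}\mathbb E\big|\mathbb E[G|Y]\big|^2$ (de Bruijn). For a Lipschitz vector field $v$, $\mathbb E\langle G,v(Y)\rangle=\sqrt t\,\mathbb E\operatorname{div}v(Y)$ (Stein).

We also use the net theorem for halfspaces.

THEOREM (Haussler, Welzl [9]). *If $N\ge C\frac d\beta\ln\frac d\beta$, then with probability at least $1/2$, a sample of $N$ independent points from a distribution on $\mathbb R^d$ meets every halfspace of probability at least $\beta$.*

## 3. UNIONS OF CONVEX HULLS

### 3.1. Construction

THEOREM 3.1. *If $d\ge C_\varepsilon$ and $\ln N\ge C_\varepsilon d^{1/3}$, then $B$ has an $\varepsilon$-approximation by $M$ hulls of at most $N$ points each, where*
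$$\ln M\le C_\varepsilon\Big(\frac d{\ln^2N}+\ln d\Big).$$

One random hull has a boundary that fluctuates too much. However, the probability that it reaches a given radius drops very quickly in the upper tail. A union of many independent hulls fills the ball up to such a radius and has little volume beyond it. The parameters $M$ and $r$ below depend only on $d,N,\varepsilon$.

ALGORITHM 1.

1. Repeat $M$ times: draw independent $g_1,\dots,g_N\sim\gamma$ and form $\operatorname{conv}(0,g_1,\dots,g_N)$.
2. Return the union of these hulls, dilated by $\sqrt d/r$.

The extra point $0$ affects only the constants. Put $\ell=\ln N\ge d^{1/3}$. Let $P$ be one hull from step 1 and let $V=\mathbb E\mu(P)$. Define a random variable $R$ by
$$V\,\mathbb Ef(R)=\mathbb E\sum_F\frac{h_F}d\int_Ff(|y|)\,dy,$$
where $F$ ranges over the facets not containing $0$, and $h_F$ is the distance from $0$ to the hyperplane of $F$. In polar coordinates, the right side is $\omega\,\mathbb E[\rho^df(\rho)]$, where $\rho$ is the radial function of $P$ in a fixed direction. Let $p(r)$ be the probability that $P$ contains a given point of norm $r$. Then $p$ is nonincreasing, and
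$$p(r)=\frac V\omega\,\mathbb E\big[R^{-d}\mathbf 1_{R\ge r}\big],\qquad \mathbb E\mu(P\setminus B(r))\le V\Pr[R>r].\tag{3}$$

LEMMA 3.1. *There is $w\in[\ell,3\ell]$ such that:*

(a) $\Pr[R^2\le w-u]\le Ce^{-cdu^2}$ *for all* $u\ge0$;

(b) $\Pr[R^2\ge w+\sqrt{L/d}]\le Cd\,e^{-cL}$ *for* $1\le L\le d^{1/3}$;

(c) $V\ge c\,\omega\,w^{d/2}e^{-Cd/\ell^2}$.

*Proof.* We first find the law of $R$. By the affine Blaschke–Petkantschin formula [18, Theorem 7.2.7], Lebesgue measure on $d$-tuples of points is a constant multiple of $\Delta\,dx_1\cdots dx_d\,dh\,d\theta$. Here $\theta$ and $h$ are the unit normal and the height of their hyperplane, the $x_i\in\mathbb R^{d-1}$ are their positions in it, and $\Delta$ is the volume of their simplex. The tuple spans a facet with probability $\Phi(h)^{N-d}$. Integration over the facet contributes a second factor $\Delta$. Hence
$$R^2=W+|Z|^2,\qquad Z=\sum_i\lambda_ix_i,$$
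with three independent ingredients:

- $W=h^2$ has density proportional to $e^{-dx/2}\Phi(\sqrt x)^{N-d}$ on $x>0$;
- $\lambda$ is uniform on the standard simplex in $\mathbb R^d$;
- the $x_i$ have the standard Gaussian law reweighted by $\Delta^2$.

*The height.* The logarithmic derivative of the density of $W$ is $\frac d2(q(x)-1)$, where
$$q(x)=\frac{(N-d)\varphi(\sqrt x)}{d\sqrt x\,\Phi(\sqrt x)}.$$
The function $q(x)e^{x/2}$ decreases, and $q(w_0)=1$ for some $w_0\in[\ell,2\ell]$. Thus $q(w_0+y)\le e^{-y/2}$ and $q(w_0-y)\ge e^{y/2}$ for $y\ge0$. Comparing the density with its translate by $u$ gives
$$\Pr[W\le w_0-u]\le e^{-du^2/8}\quad(u\ge0),\qquad \Pr[W\ge w_0+u]\le e^{-cdu^2}\quad(0\le u\le1).$$
We take $w=w_0+2$.

*The position in the facet.* Let $\Gamma$ be the matrix with columns $x_i$. The weight $\Delta^2$ is proportional to the squared determinant of $\Gamma$ restricted to $\mathbf 1^\perp$. The centroid $\bar x$ is therefore independent of this restriction and has law $N(0,I/d)$.

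For a unit vector $e\perp\mathbf 1$, complete $e$ to an orthonormal basis of $\mathbf 1^\perp$ and integrate out the images of the other basis vectors. This shows that $\xi=\Gamma e$ has density proportional to $|\xi|^2e^{-|\xi|^2/2}$, so $|\xi|^2\sim\chi^2_{d+1}$. Thus $Z$ is distributed as $\bar x+|\lambda-\mathbf 1/d|\,\xi$, with $\bar x,\lambda,\xi$ independent.

Write $\lambda_i=E_i/\sum_jE_j$ with independent standard exponential variables, and put $m_k=\frac1d\sum_iE_i^k$. Then
$$|Z|^2=|\bar x|^2+2\zeta\sqrt Y+Y,\qquad Y=\Big(\frac{m_2}{m_1^2}-1\Big)\frac{|\xi|^2}d,$$
where $\zeta=\langle\bar x,\xi/|\xi|\rangle\sim N(0,1/d)$.

The quantities $|\bar x|^2,\zeta,|\xi|^2/d,m_1$ have typical values $1,0,1,1$. By Chernoff's bound, each deviates by more than $u\le1$ with probability at most $Ce^{-cdu^2}$. The same bound holds for the event $m_2<2-u$, because $E_i^2$ is nonnegative with mean $2$ and finite variance.

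Suppose the four deviations are at most $u$, with $u$ small. Then $m_2\ge2-u$ implies $|Z|^2\ge2-Cu$, and $m_2\le2+u$ implies $|Z|^2\le2+Cu$. The first implication, together with $|Z|^2\ge0$, proves (a).

For (b), it remains to bound $\Pr[m_2>2+u]$ for $u=c'\sqrt{L/d}$, where $c'$ is a small constant. Except with probability $de^{-L}$, all the $E_i$ are at most $L$. For $0\le\theta\le1/(2L)$,
$$\mathbb E\exp(\theta E_1^2\mathbf 1_{E_1\le L})\le1+2\theta+\theta^2\,\mathbb E[E_1^4e^{E_1/2}]\le e^{2\theta+C\theta^2}.$$
Since $L^3\le d$, we may take $\theta$ to be a small multiple of $u$. Markov's inequality then gives $\Pr[m_2>2+u]\le de^{-L}+e^{-cL}$.

*The volume.* A halfspace at distance $\sqrt\ell$ from $0$ has Gaussian measure at least $N^{-2/3}$. By the net theorem, $P\supseteq B(\sqrt\ell)$ with probability at least $1/2$. If $R^2\ge\ell\ge w/3$, then $R^{-d}\le w^{-d/2}\exp(d(w-R^2)_+/w)$. By (3) and (a),
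$$\tfrac12\le p(\sqrt\ell)\le\frac V\omega\,w^{-d/2}\cdot Ce^{Cd/w^2},$$
which is (c). ■

*Proof of Theorem 3.1.* Choose $\eta\le1/2$ with $4\eta+2\eta\ln\frac1\eta\le\varepsilon$. Let $K$ be large in terms of $\eta$, and put
$$L=K\Big(\frac d{\ell^2}+\ln d\Big),\qquad u=\sqrt{L/d}.$$
For a suitable $C_\varepsilon$, the hypotheses give $L\le d^{1/3}$.

Let $r_j=\sqrt{w-u}\,(1+\eta)^{j/d}$ and $\tau_j=\Pr[R>r_j]$. The least $J$ with $r_J^2\ge w+u$ satisfies
$$J\le1+\frac{Cdu}{\eta\ell}\le\frac{CL}{\eta\sqrt K}.$$
For $K$ large we have $\eta^J\ge e^{-L}$, and Lemma 3.1 gives $\tau_0\ge1/2$ and $\tau_J\le Cde^{-cL}<\eta^J/2$. So there is a first $j<J$ with $\tau_{j+1}\le\eta\tau_j$, and it satisfies $\tau_j\ge e^{-L}/2$.

Take $r=r_{j+1}$ and $p=p(r_j)$. By (3),
$$p\ge\frac{V(\tau_j-\tau_{j+1})}{\mu(B(r))}\ge\frac{V\tau_j}{2\mu(B(r))},\qquad \mathbb E\mu(P\setminus B(r))\le V\eta\tau_j\le2\eta p\,\mu(B(r)).$$
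Since $\mu(B(r))\le\omega w^{d/2}(1+\eta)^J\le\omega w^{d/2}e^L$, Lemma 3.1(c) yields $p\ge e^{-CL}$.

Take $M=\lceil p^{-1}\ln\frac1\eta\rceil$. Relative to $\mu(B(r))$, the expected error of the union has three parts:

- Inside $B(r_j)$ it is at most $(1-p)^M\le\eta$.
- In $B(r)\setminus B(r_j)$ it is at most $\eta$.
- Outside $B(r)$ it is at most $2\eta pM\le2\eta(1+\ln\frac1\eta)$.

The sum is at most $\varepsilon$, so some outcome of Algorithm 1 is an $\varepsilon$-approximation of $B$. ■

### 3.2. Lower bound

THEOREM 3.2. *An $s$-piece with at most $N$ vertices satisfies $(s+\ln d)\ln^2N\ge cd$.*

We put a Gaussian weight on the piece. If $s$ is small, then $|x|^2$ must have small variance for some choice of the weight. We show that the simplices of a triangulation already force a large variance.

#### 3.2.1. Simplices

Let $T$ be a $d$-simplex with vertices $v_1,\dots,v_n$, where $n=d+1$. Let $\lambda_i(x)$ be the barycentric coordinates and $a_i=\nabla\lambda_i$. In the interior of $T$, define
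$$A(x)=\Big(I+\sum_i\frac{a_ia_i^T}{\lambda_i(x)^2}\Big)^{-1}.$$
This matrix describes the Dikin ellipsoid of interior-point methods, truncated at unit scale.

LEMMA 3.2. *If $X$ has law $\gamma$ conditioned on $T$, then*
$$\operatorname{Var}\big(|X|^2/2\big)\ge\frac{(\mathbb E\operatorname{tr}A(X))^2}{214\,n}.$$

*Proof.* Let $a$ be the matrix with columns $a_i$ and let $\Lambda=\operatorname{diag}(\lambda_i)$. The kernel of $a$ is spanned by $\mathbf 1$, and $\sum_i\lambda_i=1$. So $K=a^Ta+\Lambda^2$ is positive definite at every $x\in\mathbb R^d$. Woodbury's formula gives $A=I-aK^{-1}a^T$ and $Aa=aK^{-1}\Lambda^2$. Hence $A$ extends smoothly to $\mathbb R^d$, and
$$Aa_i=\lambda_i^2\,\phi^{(i)}\quad\text{for a smooth vector field }\phi^{(i)}.\tag{4}$$

Put $\delta_pf=x_pf-\partial_pf$, and sum over repeated coordinate indices $p,q,k,l$. Our test function is
$$\Psi=\delta_p\delta_qA_{pq}.$$
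Up to boundary terms, $\delta_p$ is the adjoint of $\partial_p$. By (4), $Aa_i$ and its first derivatives vanish on the facet $\lambda_i=0$. Two integrations by parts therefore give, for smooth $f$,
$$\mathbb E[f\Psi]=\mathbb E[A_{kl}\,\partial_k\partial_lf].\tag{5}$$
In particular $\mathbb E\Psi=0$ and $\mathbb E[\Psi|X|^2/2]=\mathbb E\operatorname{tr}A$. By Cauchy–Schwarz, it suffices to prove $\mathbb E\Psi^2\le214n$.

Take $f=\Psi$ in (5) and use $\partial_k\delta_p=\delta_p\partial_k+\mathbf 1_{k=p}$. We obtain
$$\begin{aligned}\mathbb E\Psi^2&=\mathbb E\big[2A_{kl}A_{kl}+4A_{kl}\,\delta_p\partial_kA_{pl}+A_{kl}\,\delta_p\delta_q\partial_k\partial_lA_{pq}\big]\\&=\mathbb E\big[2A_{kl}A_{kl}+4\,\partial_pA_{kl}\,\partial_kA_{pl}+\partial_p\partial_qA_{kl}\,\partial_k\partial_lA_{pq}\big].\end{aligned}\tag{6}$$
On the whole space this is the usual identity for an iterated Gaussian divergence [13]. Here we must check three boundary terms on each facet $\lambda_i=0$. Write $\psi=Aa_i$.

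- The term $A_{kl}\partial_k\psi_l$ vanishes by (4).
- The term $A_{kl}\delta_q\partial_k\partial_l\psi_q$ equals $x_qA_{kl}\partial_k\partial_l\psi_q-A_{kl}\partial_k\partial_l\operatorname{div}\psi$. Since $Aa_i=0$ on the facet, $A_{kl}\partial_k\partial_l$ differentiates only along the facet. Both $\psi$ and $\operatorname{div}\psi$ are identically zero there.
- The term $\partial_pA_{kl}\,\partial_k\partial_l\psi_p$ equals $2\phi^{(i)}_p\partial_p(a_i^TAa_i)$ on the facet, and vanishes by (4).

We now bound the last integrand in (6) pointwise. Since $0\preceq A\preceq I$, its first term is at most $2d$. Put
$$\alpha_i=a_i/\lambda_i,\qquad w_i=A\alpha_i,\qquad b_i=A^{1/2}\alpha_i,\qquad Q_{ij}=\langle\alpha_i,w_j\rangle=\langle b_i,b_j\rangle.$$
As $\sum_ib_ib_i^T=I-A$, we have $0\preceq Q\preceq I$ and $|w_i|\le1$. The symmetric matrix $Q'=(Q_{ij}^2)$ has row sums at most $1$, hence operator norm at most $1$. Differentiation in directions $y,z$ gives
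$$D_yA=2\sum_i\langle\alpha_i,y\rangle w_iw_i^T,$$
$$D_zD_yA=-6\sum_i\langle\alpha_i,y\rangle\langle\alpha_i,z\rangle w_iw_i^T+4\sum_{i,j}Q_{ij}\langle\alpha_i,y\rangle\langle\alpha_j,z\rangle(w_iw_j^T+w_jw_i^T).$$
The second term of (6) is therefore $16\sum_{i,j}Q_{ij}^2\langle w_i,w_j\rangle\le16n$.

In the third term, each $\alpha$ is contracted with a $w$, so both can be replaced by $b$. The term is then at most the squared Euclidean norm of the tensor
$$-6\sum_ib_i^{\otimes4}+4\sum_{i,j}Q_{ij}\,b_i\otimes b_j\otimes(b_i\otimes b_j+b_j\otimes b_i).$$
We have
$$\Big\|\sum_ib_i^{\otimes4}\Big\|^2=\sum_{i,j}Q_{ij}^4\le n,\qquad\Big\|\sum_{i,j}Q_{ij}\,b_i\otimes b_j\otimes b_i\otimes b_j\Big\|^2=\operatorname{tr}(QQ'QQ')\le n.$$
So the third term is at most $(6+8)^2n=196n$, and the total is at most $214n$. ■

Next we show that the trace of $A$ can be small only near the span of a few vertices. The proof combines an identity from determinantal sampling (see [5]) with Maurey's empirical method [15].

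LEMMA 3.3. *Let $x$ be interior to $T$ and let $\kappa=1+\operatorname{tr}A(x)$. Then $x$ lies within distance $\sqrt d/4$ of the linear span of at most $67\kappa$ vertices of $T$.*

*Proof.* Let $\Gamma$ have columns $g_i=\lambda_iv_i$, and let $Z$ have rows $a_i^T/\lambda_i$. Differentiating $x=\sum_i\lambda_iv_i$ gives $\Gamma Z=I$. Put $D=(Z^TZ)^{-1}$, so that $A=I-(I+D)^{-1}$.

The matrix $ZDZ^T$ is an orthogonal projection of corank one, and $\Gamma(ZDZ^T)\Gamma^T=D$. Thus $\Gamma\Gamma^T-D$ is positive semidefinite of rank at most one. The same holds for $(I+D)^{-1}-(I+\Gamma\Gamma^T)^{-1}$, which is also at most $I$. Hence
$$\operatorname{tr}\big(I-(I+\Gamma\Gamma^T)^{-1}\big)\le\kappa.\tag{7}$$

For $J\subseteq\{1,\dots,n\}$, let $\Delta_J$ be the Gram determinant of $(g_i)_{i\in J}$ and let $E_J$ be their span. Draw $J$ with probability proportional to $\Delta_J$. Since $\sum_J\Delta_Jt^{|J|}=\det(I+t\Gamma\Gamma^T)$, the left side of (7) equals $\mathbb E|J|$.

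For $i\notin J$ we have $\Delta_J\operatorname{dist}(g_i,E_J)^2=\Delta_{J\cup\{i\}}$. Summing over $J$ and $i$ gives $\mathbb E\sum_i\operatorname{dist}(g_i,E_J)^2=\mathbb E|J|$. We can therefore fix $J$ with
$$|J|+\sum_i\operatorname{dist}(g_i,E_J)^2\le2\kappa.$$

Now draw $k=\lceil64\kappa\rceil$ independent uniform indices $i_1,\dots,i_k$. The vector $\frac nk\sum_jg_{i_j}$ has mean $x$. Modulo $E_J$, its mean square error is at most $2\kappa n/k\le d/16$. Some outcome achieves this bound, and $|J|+k\le67\kappa$. ■

#### 3.2.2. Polytopes

PROPOSITION 3.1. *Let $P$ be a polytope with at most $N\le e^{d/2000}$ vertices and $\gamma(P)\ge e^{-d/20}$. If $X$ has law $\gamma$ conditioned on $P$, then $\operatorname{Var}|X|^2\ge cd/\ln^2N$.*

*Proof.* Put $k=\lfloor d/(10\ln N)\rfloor$, so that $200\le k\le d/2$. Let $E$ be a subspace of dimension at most $k$. Applying Markov's inequality to $e^{-\operatorname{dist}(x,E)^2}$ gives
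$$\gamma\{x:\operatorname{dist}(x,E)\le\sqrt d/4\}\le e^{d/16}\,3^{-d/4}\le e^{-d/5}.$$
There are at most $e^{d/10}$ sets of $k$ vertices. So with probability at least $1-e^{-d/20}\ge1/2$, the point $X$ is farther than $\sqrt d/4$ from all their spans.

Triangulate $P$ without new vertices, and let $A(X)$ refer to the simplex containing $X$. On the event above, Lemma 3.3 gives $\operatorname{tr}A(X)\ge k/67-1$. Hence $\mathbb E\operatorname{tr}A(X)\ge cd/\ln N$.

The variance is at least the average of the variances within the simplices. By Lemma 3.2 and Jensen's inequality, it is at least $c(\mathbb E\operatorname{tr}A(X))^2/d$. ■

*Proof of Theorem 3.2.* Let $P$ be the piece. We may assume $s+\ln d\le d/40$ and $\ln N\le d/2000$, since otherwise there is nothing to prove. Put
$$F(t)=\ln\int_Pe^{-t|x|^2/2}dx-\ln\mu(B)+\frac{td}2.$$
Definition 2.2 gives $F(t)\ge-s$ for $t\ge0$, and $F(0)\le s$. By (1), $F(1)\le\ln d$. Hence
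$$\int_0^1\min(t,1-t)F''(t)\,dt=F(0)+F(1)-2F(\tfrac12)\le3s+\ln d.$$

We have $F''(t)=t^{-2}\operatorname{Var}(|X_t|^2/2)\ge0$, where $X_t$ has law $\gamma$ conditioned on $\sqrt tP$. For $3/4\le t\le1$, (1) and $F(t)\ge-s$ give
$$\ln\gamma(\sqrt tP)\ge\tfrac d2(1-t+\ln t)-s-\ln d\ge-d/20.$$
By Proposition 3.1, $F''\ge cd/\ln^2N$ on this interval. The theorem follows. ■

COROLLARY 3.1. *For fixed $\varepsilon$ and $d\to\infty$, the smallest union of convex hulls that $\varepsilon$-approximates $B$ has size $\exp(\Theta_\varepsilon(d^{1/3}))$.*

*Proof.* For the upper bound, take $\ln N$ of order $d^{1/3}$ in Theorem 3.1. Conversely, by (2) and Theorem 3.2, an approximation by $M$ hulls of at most $N$ points satisfies $\ln(dM)\ln^2N\ge c_\varepsilon d$. Both $M$ and $N$ may be bounded by its size. ■

## 4. RELATIONS IN DISJUNCTIVE NORMAL FORM

Both lower bounds of this section use the nearest-point map $\pi$ onto a polytope $P$. This map is Lipschitz, monotone and piecewise affine, and
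$$\langle y-\pi(y),\,x-\pi(y)\rangle\le0\qquad(x\in P).\tag{8}$$
Consider the face containing $\pi(y)$ in its relative interior. Let $k(y)$ be its codimension and $\Pi(y)$ the orthogonal projection onto its normal space. This space contains $y-\pi(y)$ and is spanned by $k(y)$ facet normals. Almost everywhere, the derivative of $\pi$ is $I-\Pi(y)$.

### 4.1. Arbitrary approximations

THEOREM 4.1. *If $d\ge C_\varepsilon$ and $m\ge d^5$, then $B$ has an $\varepsilon$-approximation by $M$ tuples of $m$ constraints, with $\ln M\le C_\varepsilon(1+d/\ln m)$.*

*Proof.* We approximate $B(1)$. Let $\eta$ be small in terms of $\varepsilon$, and put $L=1+3d(1+1/\eta)/\ln m\le d^2$. A random tuple consists of the constraints of the cube $[-1,1]^d$ and $m-2d$ constraints $\langle g_i,x\rangle\le h$, with independent $g_i\sim\gamma$.

Put $\psi=-\ln\Phi$ and choose $h$ so that $(m-2d)\psi(h)=L$. Then $1-\Phi(h)\le2m^{-3/5}$, so $h^2\ge\ln m$. A point of $B(1)$ lies in the tuple with probability at least $e^{-L}$.

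For $z>0$ we have $\psi\le(1-\Phi)/\Phi\le\varphi/(z\Phi)=-\psi'/z$. Thus $\psi(z)e^{z^2/2}$ is nonincreasing. A point of norm $e^{t/d}\ge1$ therefore lies in the tuple with probability at most
$$\exp\Big(-L\exp\big(\tfrac12h^2(1-e^{-2t/d})\big)\Big).$$
This is at most $e^{-L-(1+1/\eta)t}$ for $t\le d$, and at most $\exp(-Ld^{5/3})$ for $t\ge d$.

Take $M=\lceil e^L\ln\frac1\eta\rceil$ independent tuples. The relative volume element is $e^tdt$, and the cube has relative volume at most $d^{d/2}$. The expected relative error is thus at most
$$\eta+\Big(1+\ln\frac1\eta\Big)\big(\eta+d^{d/2}e^{1-d^{5/3}}\big)\le\varepsilon.\qquad■$$

THEOREM 4.2. *An $s$-piece with at most $m$ facets satisfies $(s+\ln d)\ln m\ge cd$.*

We add Gaussian noise to a random point of the piece and project it back. Few constraints are tight at the projection. Most of the entropy of the noise can therefore be kept inside the piece, which forces its volume to be large.

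*Proof.* Let $P$ be the piece, let $X$ be uniform on $P\cap B$, and put $\sigma=s+\ln d$. By (1), $\mathcal D(X)\le\sigma$. Let $G\sim\gamma$ be independent of $X$, and put
$$t=\frac1{16\ln(3m)},\qquad Y=X+\sqrt t\,G,\qquad v=Y-\pi(Y),\qquad\bar k=\mathbb Ek(Y).$$
Stein's identity gives $\mathbb E\langle v,G\rangle=\sqrt t\,\bar k$. By (8), $|v|^2\le\langle v,Y-X\rangle$, so $\mathbb E|v|^2\le t\bar k$.

*Few constraints are tight.* The pair
$$Y'=\frac Y{\sqrt{1+t}},\qquad G'=\frac{G-\sqrt tX}{\sqrt{1+t}}$$
is a rotation of $(X,G)$, so its relative entropy is at most $\sigma$. By the chain rule, $\mathcal D(Y')\le\sigma$ and $\mathbb E|\mathbb E[G'|Y']|^2\le2\sigma$.

Now $G=(G'+\sqrt tY')/\sqrt{1+t}$, and $v$ is a function of $Y'$ lying in the range of $\Pi(Y)$. Cauchy–Schwarz gives
$$\sqrt t\,\bar k\le\sqrt{t\bar k}\,\Big(\sqrt{2\sigma}+\sqrt{t\,\mathbb E|\Pi(Y)Y'|^2}\Big),$$
and hence $\bar k\le4\sigma+2t\,\mathbb E|\Pi(Y)Y'|^2$.

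For a set $J$ of facets, let $\Pi_J$ project onto the span of their normals. Put
$$f(y)=\max_J\Big(\tfrac14|\Pi_Jy|^2-|J|\ln(3m)\Big).$$
Then $\int e^fd\gamma\le\sum_{j\ge0}(\sqrt2/3)^j\le2$, so $\mathbb Ef(Y')\le\sigma+1$. It follows that
$$\mathbb E|\Pi(Y)Y'|^2\le4\big(\sigma+1+\bar k\ln(3m)\big).$$
By the choice of $t$, we obtain $\bar k\le10\sigma$.

*The volume is large.* Put $Z=(X+\pi(Y))/2\in P$ and $W=G-\sqrt tX/2$. Then $Y=(1+t/2)X+\sqrt tW$. For fixed $W$, the map $X\mapsto Z$ is piecewise affine, and it is injective because $\pi$ is monotone. Its Jacobian determinant is
$$(1+t/4)^{d-k(Y)}\,2^{-k(Y)}\ge(1+t/4)^d\,e^{-k(Y)}.$$
Since $\mathbb E|W|^2\le d(1+t/4)$,
$$\mathcal H(X|W)=\mathcal H(X)+\mathcal H(G)-\mathcal H(W)\ge\mathcal H(X)-\tfrac d2\ln(1+t/4).$$
Consequently,
$$\ln\mu(P)\ge\mathcal H(Z|W)\ge\ln\mu(P\cap B)+\tfrac d2\ln(1+t/4)-10\sigma.$$
Definition 2.2 now gives $\frac d2\ln(1+t/4)\le12\sigma$, which proves the theorem. ■

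By (2), an $\varepsilon$-approximation by $M$ tuples of at most $m$ constraints has $\ln(dM)\ln m\ge c_\varepsilon d$. Taking $\ln m$ of order $\sqrt d$ in Theorem 4.1 matches this bound.

COROLLARY 4.1. *For fixed $\varepsilon$ and $d\to\infty$, the smallest DNF formula that $\varepsilon$-approximates $B$ has size $\exp(\Theta_\varepsilon(\sqrt d))$.*

### 4.2. Inner approximations

We now require every point of the answer to belong to the relation. For hulls, unions then bring no gain, since the hull of all the listed points is again inner. For constraints the gain remains.

THEOREM 4.3. *For all large $d$ and all $0<\varepsilon\le1/2$, the smallest inner $\varepsilon$-approximation of $B$ in DNF has size between $(d/\varepsilon)^{c\sqrt d}$ and $(d/\varepsilon)^{C\sqrt d}$.*

For the upper bound, the disjunction guesses the norm of each block of coordinates, and each tuple checks its guesses. This works for a larger class of relations.

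PROPOSITION 4.1. *Let $S$ be a convex body defined by $n$ linear inequalities and $k$ inequalities $q_j\le0$, where $1\le k\le d$ and the $q_j$ are convex quadratic polynomials. Then $S$ has an inner $\varepsilon$-approximation in DNF of size at most $(n+1)(d/\varepsilon)^{C\sqrt{kd}}$.*

*Proof.* Put the centroid of $S$ at $0$, so that $-S\subseteq dS$. Discard zero polynomials. Each remaining $q_j$ is negative at $0$, and after scaling,
$$q_j(x)=|A_jx|^2+l_j(x)-1,$$
with $A_j$ a $d\times d$ matrix and $l_j$ linear. For $x\in S$ we have $l_j(-x/d)\le1$, hence $|A_jx|^2\le d+1$. Put $\eta=\varepsilon/d$. By convexity, $q_j\le-\eta$ on $(1-\eta)S$, and this set has relative volume at least $1-\varepsilon$.

Split the rows of $A_j$ into $b=\lceil\sqrt{d/k}\rceil$ blocks $A_{ji}$ of $r=\lceil\sqrt{kd}\rceil$ rows, padding with zeros. Let $\delta=c\eta/d^2$, and let $\mathcal N$ be a $\delta$-net of the unit sphere of $\mathbb R^r$ with at most $(3/\delta)^r$ points.

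For each array $(z_{ji})$ of multiples of $\delta$ in $[0,2d]$, form a tuple from the $n$ linear constraints of $S$ and the constraints
$$\langle\theta,A_{ji}x\rangle\le(1-\delta)z_{ji}\quad(\theta\in\mathcal N),\qquad\sum_iz_{ji}^2+l_j(x)\le1.$$
The net constraints imply $|A_{ji}x|\le z_{ji}$, so the tuple is contained in $S$.

Given $x\in(1-\eta)S$, round $|A_{ji}x|/(1-\delta)$ up to a multiple $z_{ji}$ of $\delta$. Then $\sum_iz_{ji}^2\le|A_jx|^2+Cd^2\delta\le|A_jx|^2+\eta$, so $x$ belongs to the corresponding tuple. There are at most $(3d/\delta)^{kb}$ tuples, where $kb\le2\sqrt{kd}$. Each has at most $n+k+kb(3/\delta)^r$ constraints. ■

*Proof of Theorem 4.3.* Only the lower bound remains. Consider an inner approximation by $M$ polytopes with at most $m$ facets. Put $L=\ln(d/\varepsilon)$ and assume $\ln M\le L\sqrt d/10$. We show that $\ln m\ge cL\sqrt d$.

The shell $\Sigma=\{d-8\varepsilon\le|x|^2\le d\}$ has relative volume at least $1-e^{-4\varepsilon}\ge3\varepsilon/2$. So some piece $P\subseteq B$ satisfies
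$$\mu(P\cap\Sigma)\ge\frac\varepsilon{2M}\mu(B).$$
Let $X$ be uniform on $P\cap\Sigma$, and let $Y=X+\sqrt t\,G$ as before.

*Choice of the noise.* As $t$ runs from $e^{-L}$ to $e^{-3L/4}$, the entropy $\mathcal H(Y)$ stays between $\mathcal H(X)$ and $\frac d2\ln(2\pi e)+d^{1/4}$. By (1), it increases by at most
$$\ln(2M)+L+d^{1/4}\le L\sqrt d/8.$$
The integral of $dt/(2t)$ over this range is $L/8$. By de Bruijn's identity, we can fix $t$ in the range with
$$\mathbb E\big|\mathbb E[G|Y]\big|^2\le\sqrt d.\tag{9}$$

*Projection from outside.* Put $\tau=d^{-1/2}$, $y^*=\pi((1+\tau)Y)$, $k=k((1+\tau)Y)$ and $u=Y-y^*$. The vector $\tau Y+u$ lies in a subspace $E$ spanned by $k$ facet normals.

Since $y^*\in B$ and $X\in\Sigma$, we have $\langle X,X-y^*\rangle\ge(|X|^2-|y^*|^2)/2\ge-4\varepsilon$. Also $X-y^*=u-\sqrt t\,G$. Substituting in (8), which reads $\langle\tau Y+u,X-y^*\rangle\le0$, gives
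$$|u|^2\le(1-\tau)\sqrt t\,\langle G,u\rangle+4\varepsilon\tau+\tau t|G|^2.$$
The vector $u$ is a function of $Y$, and $\varepsilon\le td$. By (9),
$$\mathbb E|u|^2\le\big(t\sqrt d\;\mathbb E|u|^2\big)^{1/2}+5t\sqrt d,$$
so $\mathbb E|u|^2\le9t\sqrt d$.

The divergence of $u$ with respect to $Y$ is $(1+\tau)k-\sqrt d$. Stein's identity and (9) give
$$\mathbb Ek\le\sqrt d+t^{-1/2}\,\mathbb E\langle G,u\rangle\le4\sqrt d.$$
Moreover $Y+u/\tau\in E$, so
$$\mathbb E\operatorname{dist}(X,E)^2\le2td+2d\,\mathbb E|u|^2\le20\,d\,e^{-L/4}.$$

*Counting.* By Markov's inequality, with probability at least $1/2$ the point $X$ lies within $\theta\sqrt d$ of the span of at most $16\sqrt d$ facet normals, where $\theta=9e^{-L/8}<1$.

The points of $B$ within $\theta\sqrt d$ of a fixed subspace $E$ lie in the ellipsoid $|x_E|^2+\theta^{-2}|x_{E^\perp}|^2\le2d$. Its relative volume is $2^{d/2}\theta^{d-\dim E}$. Therefore
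$$\frac\varepsilon{4M}\le(m+1)^{16\sqrt d}\,2^{d/2}\,\theta^{d-16\sqrt d}\le(m+1)^{16\sqrt d}\,e^{-dL/10}.$$
Since $\ln(4M/\varepsilon)\le dL/20$, we conclude that $\ln(m+1)\ge L\sqrt d/320$. ■

## 5. APPLICATIONS

### 5.1. Reconstruction from samples

A uniform sample of a centered ball becomes a Gaussian vector when its length is replaced by an independent $\chi_d$ variable. Algorithm 1 is thus the reconstruction method of [8] with two changes: the samples are moved outward along their rays, and they are split into groups before the hulls are taken.

Run with accuracy $\varepsilon\delta$, it returns an $\varepsilon$-approximation with probability at least $1-\delta$, by Markov's inequality. For fixed $\varepsilon$ and $\delta$ it lists $\exp(O(d^{1/3}))$ points. By Corollary 3.1, no method that outputs a union of hulls can lower this exponent, even with full knowledge of the ball. In particular, neither unions nor exterior points restore the polynomial bound suggested in [8].

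### 5.2. Approximate quantifier elimination

The lower bounds also apply to queries that involve only linear constraints.

COROLLARY 5.1. *There are formulas $\exists\bar y\,\phi_d(\bar x,\bar y)$ with $d$ free variables, where $\phi_d$ is a conjunction of $O(d\ln d)$ linear constraints in $O(d\ln d)$ variables, with the following property. For fixed $\varepsilon<1$ and large $d$, every $\varepsilon$-approximation of the relation defined by the formula has size at least $\exp(c_\varepsilon\sqrt d)$ in DNF, and at least $\exp(c_\varepsilon d^{1/3})$ as a union of hulls.*

*Proof.* For $0<\delta\le1$, Ben-Tal and Nemirovski [2] construct a polyhedron with $O(d\ln(2/\delta))$ variables and constraints whose projection $T$ satisfies $B\subseteq T\subseteq(1+\delta)B$. Take $\delta=d^{-2}$. For large $d$, an $\varepsilon$-approximation of $T$ is a $\frac{1+\varepsilon}2$-approximation of $B$. Apply Corollaries 3.1 and 4.1. ■

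## 6. CONCLUSION

Disjunction shortens the description of even the roundest convex relation. At a fixed volume error, it lowers the exponent from $\sqrt d$ to $d^{1/3}$ for points, and from $d$ to $\sqrt d$ for constraints. Both new exponents are optimal. Forbidding false positives multiplies the DNF exponent by a factor of order $\ln d$.

We determined the dependence on $\varepsilon$ only for inner approximations. It remains open for arbitrary unions. It also remains open whether the trade-off of Theorem 3.2 is attained when $\ln N$ is much smaller than $d^{1/3}$.
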